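\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dKL}{d_{\mathrm{KL}}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{\bf A sharp threshold for data-dependent field errors in well-specified binary posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Smith and Zhao showed that, under spatial mixing assumptions, a Gibbs sampler on $N$ spins tolerates local errors of size $o(N^{-1/2})$, rather than the classical $o(N^{-1})$. We determine how much of this gain remains in Bayesian image restoration if the prior is arbitrary and the data are drawn from the model. The pixels are binary and are observed through a fixed channel that is noisy but informative. The errors are in the single-site fields and may depend on the whole dataset.

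Exactly one logarithm remains. There is a sharp threshold at $\log N/(2RN)$ per pixel, where $R$ is the minimax squared error for estimating one pixel from its own observations. Below the threshold, the expected total variation error tends to zero uniformly over priors. Above it, for suitable Gibbs priors of polylogarithmic degree, a bias towards the posterior mode makes this error tend to one. For every $\varepsilon>0$, errors of size $N^{-1+\varepsilon}$ do the same on suitable bounded-degree factor graphs with unbounded interaction strengths. These results give the order of the noise that an augmented-state approximate sampler tolerates uniformly over priors.
\end{abstract}

\section{Introduction}

An approximate MCMC algorithm saves computation by evaluating the likelihood inexactly, and its user must decide how inexact the evaluation may be. For a posterior $\mu$ on images $\sigma\in\{-1,+1\}^N$, errors in the pixel log-likelihoods replace the target by
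\begin{equation}\label{eq:tilt}
\mu^g(\sigma)\propto\mu(\sigma)\exp\Big(\sum_{v=1}^N g_v\sigma_v\Big).
\end{equation}
Errors $g_v$ of size $o(N^{-1})$ are harmless for every $\mu$. Lin, Smith and Zhao \cite[Theorem~3.1]{LSZ} proved that, if $\mu$ satisfies approximate tensorization of entropy, then the squared Hellinger distance between $\mu^g$ and $\mu$ is at most $C\sum_v g_v^2$. Errors of size $o(N^{-1/2})$ are then harmless, which they call square-rooting. In their application to images, the hypothesis is verified for every dataset by taking a high-temperature prior.

Some hypothesis is needed. Suppose that the prior is uniform on the two constant images and that the data favor neither. A constant error of order $1/N$ then changes the posterior substantially. However, such balanced data are exponentially unlikely under the model. More generally, well-specified posteriors are known to have weak average correlations for arbitrary priors \cite{Mon}. This suggests an improvement of \cite{LSZ}: drop the mixing assumption, and assume only that the data come from the model.

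If each $g_v$ depends only on the data at pixel $v$, a short argument shows that this improvement is possible (Proposition~\ref{prop:local}). But approximations are often tuned using the whole dataset, for instance by way of a preliminary estimate of the mode. We show that for such errors almost all of the gain is lost, and we find exactly what is left.

Fix the observation laws, and let $R$ be the minimax squared error for estimating one pixel from its own data. Our main result is that, for the worst prior and the worst data-dependent error, there is a sharp transition at
\begin{equation}\label{eq:thresholds}
\max_v|g_v|=\frac{\log N}{2RN},
\qquad\text{or, for the square sum, at}\qquad
\sum_v g_v^2=\frac{\log^2N}{4RN}.
\end{equation}
Below either value by a constant factor, the expected total variation error tends to zero for all priors (Theorem~\ref{thm:upper}). Above it by a constant factor, this error can tend to one (Theorem~\ref{thm:lower}). For example, if each pixel is observed once and is flipped with probability $p$, then $R=4p(1-p)$.

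The constants have a simple meaning. In any direction, the images far from the posterior mean have total mass at most $N^{-1/2+o(1)}$. Apart from a set of negligible mass, all images lie within $\ell^1$ distance about $RN$ of that mean. An error of size $\delta$ per pixel therefore matters only if $e^{\delta RN}$ reaches about $N^{1/2}$. Both limits are attained together by the posterior mode when the prior is supported on a random code just above the decoding threshold.

These extremal priors have factor graphs of degree $O(\log^2N)$, whereas \cite{LSZ} works with bounded degrees. Our second construction (Theorem~\ref{thm:bounded}) has bounded degrees, though not bounded interaction strengths, and fails under errors of size $N^{-1+\varepsilon}$. Thus bounded degree and correct specification together do not improve the classical exponent.

\subsection{Related Work}

Classical bounds multiply the kernel error by a mixing time \cite{Mit}. Square-rooting for graphical models was introduced in \cite{LLS} and developed in \cite{LSZ}, which is the closest work and the source of our observation model. Both papers use independent spins to show that errors much larger than $N^{-1/2}$ cannot be allowed. We ask instead how far the hypotheses can be weakened.

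Stability of posteriors under likelihood perturbations is studied for fixed data in \cite{Spr,CL}, and instability under worst-case perturbations of the model in \cite{OSS}. The posterior decoupling results of Montanari \cite{Mon} and of Barbier and Panchenko \cite{BP} control correlations of fixed order, after averaging over a little added side information. We borrow the idea of side information from them. Here it is only a device in the proof, and it has to give tail bounds in a direction chosen from the data. We know of no earlier determination of the thresholds \eqref{eq:thresholds}, even up to constants.

Our constructions use sparse parity checks \cite{Gal}, the second-moment argument behind the leftover hash lemma \cite{ILL}, and the $\sqrt N$ window around capacity \cite{PPV}. The bounded-degree construction also uses two ideas from leakage-resilient circuits: splitting a bit into random shares \cite{ISW}, and simulating noisy observations by erasures \cite{DDF}.

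\subsection{Structure of Paper}

Section~\ref{sec:prelim} describes the model. Section~\ref{sec:main} proves both sides of the threshold and records two restrictions that restore square-rooting. Section~\ref{sec:examples} gives the bounded-degree example and the consequences for the augmented-state sampler of \cite{LSZ}. Appendix~\ref{app:hash} contains a variance calculation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Generic probability notation}

We write $\mu(f)$ for the expectation of $f$ under $\mu$. Total variation distance, Hellinger distance and the divergence $\dKL(\mu,\nu)=\mu(\log(\mu/\nu))$ are normalized as in \cite{LSZ}, so that $\dTV^2\le\dH^2\le\dKL$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. Positive constants $c,C$ may change from line to line, and never depend on the dimension or on the prior.

Let $\nu,\nu'$ be two priors for the same experiment, and let its outcome $O$ be generated under $\nu'$. Then
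\begin{equation}\label{eq:condition}
\E\,\dTV\big(\nu'(\cdot\mid O),\nu(\cdot\mid O)\big)\le2\,\dTV(\nu',\nu).
\end{equation}
Indeed, the triangle inequality bounds the left side by the distance between the two joint laws plus the distance between the two laws of $O$.

Set $\Omega=\{-1,+1\}^N$. For $\sigma\in\Omega$ and $m\in[-1,1]^N$,
\begin{equation}\label{eq:norms}
\begin{aligned}
\|\sigma-m\|_1=\ip{\sigma}{\sigma-m}&=N-\|m\|_2^2-\ip m{\sigma-m},\\
\|\sigma-m\|_2^2&=N-\|m\|_2^2-2\ip m{\sigma-m}.
\end{aligned}
\end{equation}
For any measure $\mu$ on $\Omega$, Hoeffding's lemma gives
\begin{equation}\label{eq:trivial}
\dTV(\mu^g,\mu)\le\|g\|_1.
\end{equation}

\subsection{The image model}

An image $X$ is drawn from a prior $\pi$ on $\Omega$. Given $X$, the data $Z_1,\dots,Z_N$ are independent and $Z_v\sim P_{X_v}$. Each $Z_v$ may consist of several observations. We make the following assumption throughout.

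\begin{assumption}\label{ass:channel}
The laws $P_+$ and $P_-$ are distinct, are mutually absolutely continuous, and do not depend on $v$ or $N$.
\end{assumption}

With $H=\frac12\log(dP_+/dP_-)$, the posterior and its mean are
\[
\mu(\sigma)\propto\pi(\sigma)\exp\Big(\sum_vH(Z_v)\sigma_v\Big),
\qquad m=\E[X\mid Z].
\]
The perturbed posterior $\mu^g$ is given by \eqref{eq:tilt}. The symbols $\E$ and $\PP$ include the average over $X$ and $Z$.

Let $\gamma=\dTV(P_+,P_-)\in(0,1)$. Removing the common part of the two laws gives
\begin{equation}\label{eq:erasure}
P_\pm=(1-\gamma)Q_0+\gamma Q_\pm,
\end{equation}
where $Q_0,Q_+,Q_-$ are probability measures, $Q_+$ is carried by $\{H>0\}$, and $Q_-$ is carried by $\{H<0\}$.

Define the minimax risk
\[
R=\inf_f\max_{s=\pm1}P_s\big((s-f)^2\big).
\]
As $h$ increases from $-\infty$ to $\infty$, the risks of $\tanh(h+H)$ under $P_+$ and $P_-$ move continuously from $(4,0)$ to $(0,4)$. Fix an $h$ at which they agree, and set $f_*=\tanh(h+H)$. This is the posterior mean of a spin with prior mean $\tanh h$. A Bayes rule with constant risk is minimax, so
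\begin{equation}\label{eq:equalizer}
P_+\big((1-f_*)^2\big)=P_-\big((-1-f_*)^2\big)=R\in(0,1).
\end{equation}

\subsection{Notation for graphical models}\label{sec:gibbs}

A \emph{Gibbs prior} has the form $\pi\propto\exp(\sum_{\phi\in\Phi}\phi)$ with real-valued factors $\phi$. As in \cite{LSZ}, $\Delta$ is the largest number of factors containing one pixel, and $\kappa$ is the largest number of pixels in one factor.

In linear equations we identify the spins $+1,-1$ with $0,1\in\mathbb F_2$. Our examples are first built with parity equations as hard constraints. To obtain a Gibbs prior, replace each constraint by the factor $\beta\one\{\text{the equation holds}\}$, and let $\beta\to\infty$ with $N$ fixed. The law of $Z$ converges in total variation. For each $Z$, the measures $\mu^g$ converge uniformly over bounded sets of $g$, and every posterior mode is eventually a mode of the limit. By Fatou's lemma, our lower bounds on expected distances therefore hold, up to an error $1/N$, for some finite $\beta=\beta_N$.

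\section{Main Results}\label{sec:main}

\subsection{Setup}

Set $\delta_N^*=\log N/(2RN)$. For $\rho>0$, let $\cE_N(\rho)$ denote either the cube or the ball,
\[
\big\{g:\|g\|_\infty\le\rho\,\delta_N^*\big\}
\qquad\text{or}\qquad
\Big\{g:\|g\|_2\le\rho\,\frac{\log N}{2\sqrt{RN}}\Big\}.
\]
Theorems~\ref{thm:upper} and~\ref{thm:lower} hold for both choices. In each, the maximum over $g$ is inside the expectation, so $g$ may depend on all of the data.

\subsection{Errors Below the Threshold}

We compare two experiments of nearly equal quality. Put $P_s^a=(1-a)Q_0+aQ_s$, so that $P_s^\gamma=P_s$. Let $a<a'$ lie in $[\gamma/2,(1+\gamma)/2]$, and write $a=(1-\eta)a'$. Given $X$, draw $Y'_v\sim P^{a'}_{X_v}$ and $F_v\sim\mathrm{Bernoulli}(\eta)$, all independently. Let $Y_v=Y'_v$ if $F_v=0$, and let $Y_v$ be a fresh draw from $Q_0$ otherwise. Then $Y_v\sim P^a_{X_v}$. Define
\[
m^-=\E[X\mid Y],\qquad m^+=\E[X\mid Y']=\E[X\mid Y,Y',F].
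\]
The next lemma says that the better experiment moves the posterior mean very little, yet resolves any direction chosen from the worse one.

\begin{lemma}\label{lem:two}
For every prior,
\begin{equation}\label{eq:means}
\E\|m^+-m^-\|_2^2\le C\eta N^{3/2}.
\end{equation}
Moreover, if $u\in[-1,1]^N$ is a function of $Y$ and $0<\alpha\le1$, then
\begin{equation}\label{eq:tail}
\PP\big(|\ip u{X-m^+}|\ge\alpha N\big)\le4\exp(-c\alpha^2\eta N).
\end{equation}
\end{lemma}

\begin{proof}
By data processing, the divergence between the laws of $(X,Y)$ and $(X,Y')$ is at most $N\dKL(\mathrm{Bernoulli}(a),\mathrm{Bernoulli}(a'))\le CN\eta^2$. Their total variation distance is thus at most $C\eta\sqrt N$. Write $m^+=\varphi(Y')$, where $\varphi$ takes values in $[-1,1]^N$. Then
\[
\E\|X-m^-\|_2^2\le\E\|X-\varphi(Y)\|_2^2\le\E\|X-m^+\|_2^2+4N\cdot C\eta\sqrt N.
\]
By orthogonality, $\E\|m^+-m^-\|_2^2=\E\|X-m^-\|_2^2-\E\|X-m^+\|_2^2$. This proves \eqref{eq:means}.

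For \eqref{eq:tail}, we construct an estimator of $X$ that is unbiased even conditionally on $Y$. Let $s_v=+1$ if $H(Y_v)>0$, and $s_v=-1$ otherwise. We always have $\PP(F_v=1\mid X,Y)\le\eta/(1-a)$. Equality holds when $X_v\ne s_v$, because $Y_v$ then lies outside the set carrying $Q_{X_v}$. Given $X$, $Y$ and $F_v=1$, the law of $Y'_v$ is $P^{a'}_{X_v}$. The bounded functions
\[
\chi_+=\frac{\one\{H>0\}-P_-^{a'}(H>0)}{a'},\qquad \chi_-=1-\chi_+
\]
satisfy $P_s^{a'}(\chi_{s'})=\one\{s=s'\}$. Set
\[
\widehat X_v=s_v\Big(1-\frac{2(1-a)}{\eta}\,F_v\,\chi_{-s_v}(Y_v')\Big).
\]
Given $(X,Y)$, these variables are independent with means $X_v$. Their absolute values and their conditional second moments are at most $C/\eta$.

Let $\zeta=\ip u{\widehat X-X}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E e^{\lambda\zeta}\le\exp(C\lambda^2N/\eta),\qquad|\lambda|\le c\eta.
\]
By Jensen's inequality, the same holds for $\zeta'=\E[\zeta\mid Y,Y',F]=\ip u{\widehat X-m^+}$. Now $\ip u{X-m^+}=\zeta'-\zeta$. Applying Markov's inequality to each of $\pm\zeta,\pm\zeta'$, with $\lambda$ a small multiple of $\alpha\eta$, proves \eqref{eq:tail}.
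\end{proof}

We use the lemma twice, with the actual data first as the worse experiment and then as the better one.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:channel} holds and that $\rho<1$. Then
\[
\sup_\pi\ \E\max_{g\in\cE_N(\rho)}\dTV(\mu^g,\mu)\longrightarrow0,
\]
where the supremum is over all priors on $\{-1,+1\}^N$.
\end{theorem}

\begin{proof}
Take any sequence of priors and write $L=\log N$. Using a countable dense subset of $\cE_N(\rho)$, choose a measurable $g=g(Z)$ attaining the maximum within $1/N$. For both the cube and the ball, $\|g\|_2\le CL/\sqrt N$. The coordinates with $|g_v|>L^4/N$ have total absolute value at most $C/L^2$. By \eqref{eq:trivial}, setting them to zero changes $\mu^g$ by $o(1)$. We may therefore assume that $\|g\|_\infty\le L^4/N$.

Let $T(\sigma)=\ip g{\sigma-m}$, so that $|T|\le CL$. Since $\mu^g/\mu=e^T/\mu(e^T)$,
\begin{equation}\label{eq:tvT}
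\dTV(\mu^g,\mu)\le\tfrac12|\mu(e^T)-1|+\tfrac12\mu(|e^T-1|)\le\mu(|e^T-1|).
\end{equation}

\emph{Step 1: $T$ is small outside a set of mass $N^{-1/2+o(1)}$.}
Apply Lemma~\ref{lem:two} with $a=\gamma$, $Y=Z$ and $\eta=L^{12}/N$, so that $m^-=m$. By \eqref{eq:means} and the Cauchy--Schwarz and Markov inequalities,
\[
\PP\big(|\ip g{m^+-m}|\ge1/L\big)\le L^2\cdot\frac{CL^2}N\cdot\eta N^{3/2}=\frac{CL^{16}}{\sqrt N}.
\]
By \eqref{eq:tail} with $u=Ng/L^4$ and $\alpha=L^{-5}$,
\[
\PP\big(|\ip g{X-m^+}|\ge1/L\big)\le4e^{-cL^2}.
\]
As $X$ has conditional law $\mu$ given $Z$, we conclude that
\begin{equation}\label{eq:step1}
\E\,\mu(|T|>2/L)\le CL^{16}/\sqrt N.
\end{equation}

\emph{Step 2: $T$ stays below $L/2$ outside a much smaller set.}
Fix $\alpha\in(0,1)$ with $\rho':=\rho(1+7\alpha/R)<1$. Apply Lemma~\ref{lem:two} with $a'=\gamma$, $Y'=Z$ and $\eta=N^{-2/3}$, so that now $m^+=m$. By \eqref{eq:means}, w.h.p.\ $\|m-m^-\|_1\le\alpha N$. Let
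\[
\mathcal B=\{\sigma:|\ip{m^-}{\sigma-m}|\ge\alpha N\}.
\]
The law of $X$ given $(Y,Z)$ is still $\mu$. Hence \eqref{eq:tail} with $u=m^-$ gives $\E\mu(\mathcal B)\le4\exp(-c\alpha^2N^{1/3})$. Thus w.h.p.\ $\mu(\mathcal B)\le\exp(-N^{1/4})$, and $|\ip m{\sigma-m}|\le3\alpha N$ for every $\sigma\notin\mathcal B$.

Next let $U=\sum_v(X_v-f_*(Z_v))^2$. By \eqref{eq:equalizer}, conditionally on any value of $X$, it has mean $RN$ and variance at most $4N$. Therefore $\E[U\mid Z]$ has mean $RN$ and variance at most $4N$, and w.h.p.
\[
N-\|m\|_2^2=\E\big[\|X-m\|_2^2\mid Z\big]\le\E[U\mid Z]\le(R+\alpha)N.
\]
By \eqref{eq:norms}, w.h.p.\ both $\|\sigma-m\|_1$ and $\|\sigma-m\|_2^2$ are at most $(R+7\alpha)N$ for all $\sigma\notin\mathcal B$. Using the first bound for the cube and the second for the ball, we get $T\le\rho'L/2$ outside $\mathcal B$.

\emph{Step 3.} It follows that w.h.p.
\[
\mu(|e^T-1|)\le(e^{2/L}-1)+N^{\rho'/2}\mu(|T|>2/L)+N^C\exp(-N^{1/4}).
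\]
The right side tends to zero in probability by \eqref{eq:step1}. Since $\dTV\le1$, the theorem follows from \eqref{eq:tvT}.
\end{proof}

\subsection{Errors Above the Threshold}

We now impose random parity constraints on a product measure. The dimension is denoted by $n$, because in Section~\ref{sec:bounded} it will be smaller than $N$. Let $A$ be an $r\times n$ matrix over $\mathbb F_2$ with independent $\mathrm{Bernoulli}(n^{-1}\log^2n)$ entries. For $b\in\mathbb F_2^r$ and a real function $w$ on $\{-1,+1\}^n$, set
\[
W(w)=2^r\sum_{\sigma:\,A\sigma=b}w(\sigma).
\]
The subscript $0$ will indicate that $b$ is uniform and independent of everything else.

\begin{lemma}\label{lem:hash}
Fix $c_1>0$. If $n$ is large and $c_1n\le r\le n$, then every $w$ satisfies
\[
\E_0W(w)=\sum_\sigma w(\sigma),\qquad
\Var_0W(w)\le2^{r+1}\sum_\sigma w(\sigma)^2+\frac1n\Big(\sum_\sigma|w(\sigma)|\Big)^2.
\]
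\end{lemma}

The proof is in Appendix~\ref{app:hash}. For each $n$, let $(X_v,B_v)_{v\le n}$ be i.i.d.\ pairs in $\{-1,+1\}\times\mathbb R$, independent of $A$. Their law may depend on $n$, but we require that
\begin{equation}\label{eq:nondeg}
\E[X_v\mid B_v]=\tanh B_v=:\tau_v,\qquad
\PP(c_0\le|B_v|\le1/c_0)\ge c_0
\end{equation}
for a fixed $c_0>0$. Then $R_n:=\E[1-\tau_v^2]$ is bounded away from zero. Let $\nu$ be the product measure with means $\tau$, and let $\nu_{A,b}=\nu(\cdot\mid A\sigma=b)$. If $b=AX$, then $\nu_{A,b}$ is the law of $X$ given $(B,A,b)$.

\begin{proposition}\label{prop:code}
Suppose that \eqref{eq:nondeg} holds, and let $b=AX$. One can choose $r=r(n)\le n$ so that, for each fixed $\alpha\in(0,1/4]$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] For all $u\in[-2,2]^n$, we have $\nu_{A,b}(\ip u{\sigma-\tau}>\alpha n)\le\alpha$.
\item[(ii)] Every mode $\widehat\sigma$ of $\nu_{A,b}$ has mass at least $n^{-1/2-\alpha}$.
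\item[(iii)] For every mode, $\|\widehat\sigma-\tau\|_1$ and $\|\widehat\sigma-\tau\|_2^2$ are within $\alpha n$ of $R_nn$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $I(\sigma)=-\log\nu(\sigma)$. Then $I(X)$ is a sum of $n$ i.i.d.\ terms with uniformly bounded variance. Their mean $\mathsf h$ lies in $[c,\log2]$ by \eqref{eq:nondeg}. Choose
\[
\omega=(\log\log n)^{1/4},\qquad
r=\Big\lfloor\frac{n\mathsf h-\omega\sqrt n}{\log2}\Big\rfloor.
\]
The set $G=\{I\ge r\log2+\sqrt n\}$ satisfies $\E\nu(G^c)\to0$ by Chebyshev's inequality. Let $f$ be a function of $\sigma$ and $B$ with $|f|\le1$. For $w=f\nu\one_G$ we have $2^r\sum w^2\le e^{-\sqrt n}$. Lemma~\ref{lem:hash}, applied conditionally on $B$, gives
\begin{equation}\label{eq:hashf}
\E_0|W(f\nu)-\nu(f)|\le\big(2e^{-\sqrt n}+n^{-1}\big)^{1/2}+2\E\nu(G^c)=o(1),
\end{equation}
uniformly in $f$.

The law of $(B,A,b)$ with $b=AX$ has density $W(\nu)$ with respect to $\PP_0$. Taking $f=1$ in \eqref{eq:hashf} shows that these two laws are at total variation distance $o(1)$, and that $W(\nu)\le2$ w.h.p.\ under both. For general $f$ we obtain
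\[
\E|\nu_{A,b}(f)-\nu(f)|=\E_0|W(f\nu)-W(\nu)\nu(f)|=o(1).
\]
Use this with $f=(\sigma_i-\tau_i)(\sigma_j-\tau_j)/4$, for which $\nu(f)=0$ when $i\ne j$. Summing over pairs gives
\[
\E\max_{u\in[-2,2]^n}\nu_{A,b}\big(\ip u{\sigma-\tau}^2\big)=o(n^2),
\]
which proves (i).

For (ii), consider
\[
\mathcal S=\Big\{\sigma:\ \big(\tfrac12+\tfrac\alpha4\big)\log n\le I(\sigma)-r\log2\le\big(\tfrac12+\tfrac\alpha2\big)\log n\Big\}.
\]
For fixed $B$ and $\sigma\sim\nu$, the variable $I(\sigma)$ is a constant minus $\sum_vB_v\sigma_v$. The summands are independent, with variances $B_v^2(1-\tau_v^2)$ and third absolute central moments at most $2|B_v|^3(1-\tau_v^2)\le C$. W.h.p.\ over $B$, the mean $\nu(I)$ is within $\omega\sqrt n$ of $n\mathsf h$, and the variance lies in $[cn,Cn]$. The interval defining $\mathcal S$ is then within $C\omega$ standard deviations of the mean. The Berry--Esseen theorem for independent summands gives, for large $n$,
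\[
\nu(\mathcal S)\ge\frac{c\alpha(\log n)e^{-C\omega^2}-C}{\sqrt n}\ge\frac1{\sqrt n}.
\]
Each point of $\mathcal S$ has $\nu$-mass at most $2^{-r}n^{-1/2-\alpha/4}$, so $|\mathcal S|\ge2^rn^{\alpha/4}$. Apply Lemma~\ref{lem:hash} with $w=\one_{\mathcal S}$. The conditional $\PP_0$-probability that $\mathcal S$ contains no solution of $A\sigma=b$ is at most $2n^{-\alpha/4}+n^{-1}$. So w.h.p., under either law, there is a solution $\sigma\in\mathcal S$, and
\[
\nu_{A,b}(\sigma)=\frac{2^r\nu(\sigma)}{W(\nu)}\ge\tfrac12n^{-1/2-\alpha/2}.
\]
This proves (ii).

Finally, Hoeffding's inequality gives
\[
\E\,\nu_{A,b}\big(|\ip\tau{\sigma-\tau}|>n^{2/3}\big)
=\PP\big(|\ip\tau{X-\tau}|>n^{2/3}\big)\le2\exp(-n^{1/3}/2).
\]
W.h.p.\ this set has mass below $1/n$, and so by (ii) it contains no mode. Also, w.h.p.\ $n-\|\tau\|_2^2$ is within $n^{2/3}$ of $R_nn$. Now (iii) follows from \eqref{eq:norms}.
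\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:channel} holds and that $\rho>1$. There are Gibbs priors $\pi_N$, depending on $P_\pm$, with $\Delta,\kappa=O(\log^2N)$ and
\[
\E\max_{g\in\cE_N(\rho)}\dTV(\mu^g,\mu)\longrightarrow1.
\]
For the cube, one can take $g=\rho\,\delta^*_N\widehat\sigma$, where $\widehat\sigma$ is any posterior mode.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:code} with $n=N$, with $X_v$ of mean $\tanh h$, and with $B_v=h+H(Z_v)$. Condition \eqref{eq:nondeg} holds because $H$ is finite and not a.s.\ constant. By \eqref{eq:equalizer}, $R_n=R$. Conditionally on $(A,b)$, the pair $(X,Z)$ follows the image model with prior
\[
\pi(\sigma)\propto e^{h\sum_v\sigma_v}\one\{A\sigma=b\},
\]
and the posterior is $\mu=\nu_{A,b}$.

Let $u$ be $\widehat\sigma$ or $\widehat\sigma-\tau$, and set $G_u=\{\sigma:\ip u{\sigma-\tau}\le\alpha n\}$. By (i), $\mu(G_u)\ge1-\alpha$. By (iii), $\ip u{\widehat\sigma-\tau}\ge(R_n-\alpha)n$. Comparing the tilted weight of $G_u$ with that of the single point $\widehat\sigma$ gives, for $t>0$,
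\begin{equation}\label{eq:boost}
\mu^{tu}(G_u)\le\frac{\exp(-t(R_n-2\alpha)n)}{\mu(\widehat\sigma)}.
\end{equation}
If $t=\rho'\delta_N^*$ with $\rho'>1$, then by (ii) this tends to zero for all small $\alpha$.

For the cube, take $u=\widehat\sigma$ and $\rho'=\rho$. For the ball, take $u=\widehat\sigma-\tau$ and $1<\rho'<\rho$; then (iii) gives $tu\in\cE_N(\rho)$ for small $\alpha$. As $\alpha$ is arbitrary, $\dTV(\mu^{tu},\mu)\to1$ in probability, simultaneously for all modes.

By Chernoff's bound, w.h.p.\ every row and column of $A$ has at most $2\log^2N$ ones. We can therefore fix a sequence $(A,b)$ with this property along which the conditional expectation of the distance tends to one. Softening the constraints as in Section~\ref{sec:gibbs} completes the proof.
\end{proof}

\subsection{Restrictions that Restore Square-Rooting}

The example uses an error that depends on much global information, and a prior that is not a ferromagnet. Both features are necessary. The centering in the next proof is like the use of auxiliary cost functions in mismatched decoding \cite{GLT}.

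\begin{proposition}\label{prop:local}
Suppose that Assumption~\ref{ass:channel} holds. Fix $\delta_1,\dots,\delta_N\ge0$ and set $S=2\gamma^{-2}\sum_v\delta_v^2$.
\begin{enumerate}
\item[(a)] Let $g^1,\dots,g^M$ be error vectors such that $g^j_v$ is a function of $Z_v$ and $|g_v^j|\le\delta_v$. For every prior,
\[
\E\max_{j\le M}\dKL(\mu,\mu^{g^j})\le S+4\sqrt{S\log M}.
\]
\item[(b)] For every Ising prior with nonnegative couplings,
\[
\E\max_{g:\,|g_v|\le\delta_v\ \forall v}\dKL(\mu,\mu^g)\le8S.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Choose $c^j_v$, an affine function of $\one\{H>0\}$, so that $P_s(sg_v^j+c_v^j)=0$ for both signs $s$. Its slope is $-(P_+(g_v^j)+P_-(g_v^j))/\gamma$. Hence $sg_v^j+c_v^j$ has oscillation at most $4\delta_v/\gamma$. Let $T_j(\sigma)=\sum_v(g^j_v\sigma_v+c^j_v)$, with the coefficients evaluated at $Z_v$. Hoeffding's lemma, applied given $X$, yields
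\[
\E\mu(e^{\lambda T_j})=\E e^{\lambda T_j(X)}\le e^{\lambda^2S},\qquad\lambda\in\mathbb R.
\]
Now $\dKL(\mu,\mu^{g^j})=\log\mu(e^{T_j})+\mu(-T_j)$. By Jensen's inequality, the expected maximum of the first term is at most $\lambda^{-1}\log M+\lambda S$ for every $\lambda\ge1$. The same bound holds for the second term for every $\lambda>0$. Optimizing gives (a).

(b) Let $m^g$ be the mean of $\mu^g$. By the FKG inequality, $m_v$ and $m_v^g$ both lie in $[m_v^{-\delta},m_v^{\delta}]$. The function $\Lambda(t)=\dKL(\mu,\mu^{t\delta})=\log\mu(e^{t\ip\delta{\sigma-m}})$ is convex and nonnegative. Since $\ip g{m^g-m}$ is the symmetrized divergence,
\[
\dKL(\mu,\mu^g)\le\ip g{m^g-m}\le\ip\delta{m^\delta-m^{-\delta}}
=\Lambda'(1)-\Lambda'(-1)\le\Lambda(2)+\Lambda(-2).
\]
Apply (a) with $M=1$ to each of the vectors $\pm2\delta$.
\end{proof}

For the cube, the error in Theorem~\ref{thm:lower} is selected from $M=2^N$ fixed vectors, and $S\log M=O(\log^2N)$. So the sufficient condition $S(1+\log M)\to0$ from (a) cannot in general be relaxed by more than a factor of order $\log^2N$.

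\section{Worked Examples}\label{sec:examples}

We first move the lower bound to bounded-degree factor graphs, and then translate the results into statements about a sampler.

\subsection{A Prior on a Bounded-Degree Factor Graph}\label{sec:bounded}

A long parity equation is easily split into short ones by adding auxiliary variables. The difficulty is that the new variables are pixels too, so they are observed and change the posterior. We arrange that their observations amount to independent extra information about each original variable. Proposition~\ref{prop:code} allows such information.

\subsubsection{Notation}

Fix $\varepsilon\in(0,1)$ and set $\theta=(1-\gamma)/8$. Choose integers $J$ and $D\ge2$ with
\begin{equation}\label{eq:JD}
\gamma^J\le1/10,\qquad 2D(1-\theta)^{D-1}\le D^{-16/\varepsilon}.
\end{equation}
Let
\[
n=\lfloor N^{1-\varepsilon/2}\rfloor,\qquad
\ell=\lceil2\log^2n\rceil,\qquad
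k=\lceil(\varepsilon/4)\log_Dn\rceil,\qquad K=D^k.
\]
Take a consistent system $Ax=b$ in $n$ variables, called \emph{inputs}, with at most $\ell$ ones in each column of $A$. Discard any zero rows. We transform the system in three steps, with all sums in $\mathbb F_2$.

\begin{enumerate}
\item \emph{Copies.} Introduce variables with equations $x_i=x_{i,1}$ and $x_{i,j}=x_{i,j+1}$ for $1\le j<\ell$. Replace each occurrence of $x_i$ in $Ax=b$ by a different copy. Each input is now in one equation, and each copy is in at most three.

\item \emph{Shares.} Write each input and each copy as the sum of $K$ new variables, its \emph{shares}. Substitute these sums into the equations of the first step, and call the results \emph{long equations}. The copies are no longer variables. For each input $x_i$, add a complete $D$-ary tree with root $x_i$ whose leaves are its shares. Require each internal node to equal the sum of its children.

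\item \emph{Grids.} Replace each long equation $\sum_{y\in\mathcal T}y=b_{\mathcal T}$ as follows. Form a rectangle in $\mathbb Z^2$ from a row of $|\mathcal T|$ disjoint squares, each with $(2\ell+1)^2$ vertices. Attach one share of $\mathcal T$ to the center of each square, and put $J$ new variables on each edge of the rectangle. At each vertex, sum the variables on the incident edges and the attached share, if any. Require this sum to be $b_{\mathcal T}$ at one fixed corner and zero elsewhere.
\end{enumerate}

We will twice use an elementary fact: on a connected multigraph, edge values with prescribed sums at the vertices exist if and only if the prescribed sums add to zero. It shows that a grid system is solvable exactly when its long equation holds. By linearity, the number of solutions is then independent of the shares.

The pixels are the internal tree nodes, the shares and the edge variables. There are $O(nK\ell^3)=o(N)$ of them, and we add unconstrained pixels to reach $N$. Each pixel is in at most three equations, and each equation has at most $\max(D+1,4J+1)$ pixels.

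Let $\pi_{A,b}$ be uniform on the solutions. Under it, $x$ is uniform on $\{Ax=b\}$. Given $x$, the groups of shares are independent and uniform subject to their sums. Given the shares, the grids are independent and uniform on their solutions.

\subsubsection{Main Bound}

First consider one tree by itself, with independent uniform leaves. Let $\tau_i=\tanh B_i$ be the conditional mean of the root spin given the observations at the internal nodes. Suppose also that each leaf is independently \emph{hidden}, with a common probability of at least $\theta$. Let $\tau_i'$ be the conditional mean when, in addition, the other leaves are identified and their values revealed.

\begin{lemma}\label{lem:tree}
We have $\E|\tau_i'-\tau_i|\le n^{-4}$. Moreover, $(x_i,B_i)$ satisfies \eqref{eq:nondeg} with $c_0$ independent of $n$.
\end{lemma}

\begin{proof}
Let $t_j,t_j'$ be the two conditional means for a tree of height $j$. Thus $t_0=0$, $\E|t_0'|\le1-\theta$, and $\E|t_j|\le\E|t_j'|$ by Jensen's inequality. At height $j+1$, before the observation at the root is used, the conditional means are the products $\Pi,\Pi'$ of the coordinates of $D$ independent copies of $(t_j,t_j')$.

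Suppose that $\E|t_j'|\le1-\theta$. Then $\E|\Pi'|\le(1-\theta)^D\le1/4$ by \eqref{eq:JD}. Revealing which component of \eqref{eq:erasure} produced the root observation gives
\[
\E|t'_{j+1}|\le\gamma+(1-\gamma)/4\le1-\theta.
\]
So this bound holds at every height. By \eqref{eq:condition} and telescoping of the products,
\[
\E|t'_{j+1}-t_{j+1}|\le2\E|\Pi'-\Pi|\le2D(1-\theta)^{D-1}\E|t_j'-t_j|.
\]
Hence $\E|t_k'-t_k|\le K^{-16/\varepsilon}\le n^{-4}$.

At the root, $B_i=\operatorname{artanh}\Pi+H(Z_{\mathrm{root}})$, and $\PP(|\Pi|\le1/2)\ge1/2$. For small $c$, each of $\{c<H<1/c\}$ and $\{c<-H<1/c\}$ has probability at least $c$ under both $P_+$ and $P_-$. Using the one whose sign agrees with $\Pi$ proves \eqref{eq:nondeg}.
\end{proof}

Now let $x$ be uniform and $b=Ax$. Draw the other pixels from $\pi_{A,b}$ given $x$, and observe all pixels. Let $\mu_{\mathrm{in}}$ be the marginal on the inputs of the posterior for the prior $\pi_{A,b}$. Let $\nu$ be the product measure with the means $\tau_i$ computed from the trees.

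\begin{lemma}\label{lem:leak}
For every fixed $A$ with at most $\ell$ ones in each column,
\[
\E\,\dTV(\mu_{\mathrm{in}},\nu_{A,b})\le Cn^{-3}.
\]
\end{lemma}

\begin{proof}
The unconstrained pixels are independent of the rest and can be ignored. Generate the observations of shares and edge variables using \eqref{eq:erasure}. Call such a pixel \emph{erased} if its observation comes from $Q_0$. Erasures are independent of each other and of the image. Call a grid edge \emph{open} if at least one of its $J$ variables is erased. Edges are then closed independently, with probability at most $1/10$.

Declare a share hidden if it is erased and, in each of its at most three squares, an open path joins the center to the boundary of the square. Failure in a given square requires a closed dual circuit around the center. This has probability at most $\sum_{j\ge4}4j\,3^{j-1}10^{-j}<1/2$. So shares are hidden independently, each with probability at least $\theta$. This probability is the same for all shares of inputs.

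Let $\mathcal H$ be the event that every copy has a hidden share, and that in each grid the centers of the hidden shares lie in one open cluster. The first condition fails with probability at most $n\ell(1-\theta)^K$. If the second fails, a closed minimal edge cut separates two connected sets of $\ell^\infty$-diameter at least $\ell$. Such a cut is a dual circuit, or a dual path with both ends on the boundary of the rectangle. It has at least $\ell$ edges: a shorter one cannot join opposite sides of the rectangle, and cuts off a set of diameter less than $\ell$. Counting dual paths gives
\[
\PP(\mathcal H^c)\le n\ell(1-\theta)^K+CN\sum_{j\ge\ell}(3/10)^j\le Cn^{-3}.
\]

Let $\mathcal G$ consist of $b$, the observations at internal tree nodes, all erasure indicators, the values of unerased edge variables, and the values of all shares that are not hidden. Let $\nu'$ be the product measure with means $\tau_i'$. We claim that, on $\mathcal H$, the law of $x$ given $\mathcal G$ is $\nu'(\cdot\mid Ax=b)$.

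Fix the erasures and all the shares. In one grid, the unerased edge values are uniform among those that extend to a solution. By the elementary fact above, they extend exactly when, for each open cluster, the sum of its vertex equations holds. These summed equations contain no erased edge variables. Their total is the long equation, which holds, so any one of them can be dropped. Drop the one for the cluster containing the hidden shares. The others involve only revealed shares. Hence the unerased edge values give no information beyond the revealed shares.

Next, each copy has a hidden share. Its revealed shares are therefore uniform, and independent of $x$ and of all other groups of shares. Only $b$ and the information from the trees remain, which proves the claim.

By \eqref{eq:condition} and Lemma~\ref{lem:tree},
\[
\E\,\dTV\big(\nu'(\cdot\mid Ax=b),\nu_{A,b}\big)\le2\E\,\dTV(\nu',\nu)\le\sum_i\E|\tau_i'-\tau_i|\le n^{-3}.
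\]
Finally, $Z$ can be generated from $\mathcal G$ with independent randomness. So $\mu_{\mathrm{in}}$ is the conditional average, given $(Z,b)$, of the law of $x$ given $\mathcal G$. Since $\nu_{A,b}$ is a function of $(Z,b)$, convexity of $\dTV$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:bounded}
Suppose that Assumption~\ref{ass:channel} holds, and let $\varepsilon>0$. There are Gibbs priors $\pi_N$ with $\Delta\le3$, and with $\kappa$ bounded in terms of $\varepsilon$ and $\gamma$, such that
\[
\E\max_{\|g\|_\infty\le N^{-1+\varepsilon}}\dTV(\mu^g,\mu)\longrightarrow1.
\]
The priors depend on $P_\pm$, and the oscillations of their factors may grow with $N$.
\end{theorem}

\begin{proof}
We may take $\varepsilon<1$. By Lemma~\ref{lem:tree}, Proposition~\ref{prop:code} applies to the pairs $(x_i,B_i)$. W.h.p.\ its matrix $A$ has at most $\ell$ ones in each column. By Lemma~\ref{lem:leak}, w.h.p.\ also $\dTV(\mu_{\mathrm{in}},\nu_{A,b})\le n^{-2}$.

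Fix a positive $\alpha\le\inf_nR_n/4$, let $u$ be a mode of $\nu_{A,b}$, and define $G_u$ as in the proof of Theorem~\ref{thm:lower}. Then w.h.p.
\[
\mu_{\mathrm{in}}(G_u)\ge1-2\alpha,\qquad\mu_{\mathrm{in}}(u)\ge1/n,\qquad\ip u{u-\tau}\ge(R_n-\alpha)n.
\]
Let $g=N^{-1+\varepsilon}u$ on the inputs and $g=0$ elsewhere. The input marginal of $\mu^g$ is the corresponding tilt of $\mu_{\mathrm{in}}$. As in \eqref{eq:boost}, it gives $G_u$ mass at most $n\exp(-cN^{\varepsilon/2})$. Since $\alpha$ is arbitrary, $\dTV(\mu^g,\mu)\to1$ in probability. Fix a sequence $(A,b)$ along which the conditional expectation tends to one, and soften the constraints of $\pi_{A,b}$.
\end{proof}

\subsection{The Sampler on the Augmented State Space}

\subsubsection{Notation}

Algorithm~2 of \cite{LSZ} replaces $H(Z_v)$ by an estimate $H(Z_v)+e_v$, and keeps the randomness of the estimate in the state of the chain. The noises $e_v$ are independent given $Z$. As computed in \cite[Section~4.2.1]{LSZ}, integrating them out of the invariant law leaves $\mu^g$ with
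\begin{equation}\label{eq:effective}
g_v=\frac12\log\frac{\E[\exp(e_v)\mid Z]}{\E[\exp(-e_v)\mid Z]}.
\end{equation}
This computation does not use the form of the prior. Say that the estimates have \emph{noise level} $\vartheta$ if
\[
\E[e_v\mid Z]=0,\qquad\E[\exp(te_v)\mid Z]\le\exp(t^2\vartheta^2/2)
\]
for all $v$ and $t$. This is Assumption~4.1 of \cite{LSZ}. For high-temperature Ising priors, Theorem~4.2 there bounds the squared Hellinger error by $CN\vartheta^4$.

\subsubsection{Statistical consequences}

\begin{corollary}\label{cor:sampler}
Suppose that Assumption~\ref{ass:channel} holds, and let $g$ be given by \eqref{eq:effective}. There are constants $c_*,C_*>0$, depending only on $P_\pm$, with the following properties.
\begin{enumerate}
\item[(a)] If $\vartheta\le c_*(\log N/N)^{1/3}$, then $\E\,\dTV(\mu^g,\mu)\to0$, uniformly over priors and over estimates of noise level $\vartheta$.
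\item[(b)] If $\vartheta=C_*(\log N/N)^{1/3}$, there are Gibbs priors with $\Delta,\kappa=O(\log^2N)$, and estimates of noise level $\vartheta$ whose laws depend on the posterior mode, for which $\E\,\dTV(\mu^g,\mu)\to1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both expectations in \eqref{eq:effective} are at least one. For $\vartheta\le1$, the sub-Gaussian bound therefore gives
\[
|g_v|\le\big|\E[\sinh e_v-e_v\mid Z]\big|\le\E\big[|e_v|^3\exp(|e_v|)\mid Z\big]\le C\vartheta^3.
\]
So (a) follows from Theorem~\ref{thm:upper}.

For (b), let $e_v$ equal $4\vartheta\widehat\sigma_v/3$ with probability $1/3$, and $-2\vartheta\widehat\sigma_v/3$ otherwise. This has noise level $\vartheta$ by Hoeffding's lemma. Expanding \eqref{eq:effective} gives
\[
g=\big(\tfrac8{81}\vartheta^3+O(\vartheta^5)\big)\widehat\sigma.
\]
If $C_*$ is large, we can scale $e_v$ down so that $g=2\delta_N^*\widehat\sigma$. Theorem~\ref{thm:lower} then applies.
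\end{proof}

In part (b), $N\vartheta^4=N^{-1/3+o(1)}$. Thus the bound of \cite[Theorem~4.2]{LSZ} does not extend to general priors, even on average over data from the model. By contrast, if the law of $e_v$ depends only on $Z_v$, Proposition~\ref{prop:local} shows that $\vartheta=o(N^{-1/6})$ suffices for every prior. Allowing the estimates to be tuned on the whole dataset therefore changes the worst-case exponent from at most $1/6$ to $1/3$.

\begin{remark}
The estimates in Corollary~\ref{cor:sampler}(b) satisfy the general noise assumption of \cite{LSZ}; we do not claim that a particular control-variate scheme produces them. Our results do not cover the naive sampler of \cite{LSZ}, whose invariant law need not have the form \eqref{eq:tilt}. We also leave open whether Theorem~\ref{thm:bounded} holds with factors of uniformly bounded oscillation.
\end{remark}

\appendix
\section{Variance Bound for Sparse Parity Checks}\label{app:hash}

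\begin{proof}[Proof of Lemma~\ref{lem:hash}]
The formula for the mean holds because $b$ is uniform. Write $q=n^{-1}\log^2n$, and let $|z|$ be the Hamming weight of $z\in\mathbb F_2^n$. Expanding the square gives
\[
\Var_0W(w)=\sum_z\Gamma(z)\sum_\sigma w(\sigma)w(\sigma+z),
\]
where
\[
\Gamma(z)=2^r\,\PP(Az=0)-1=\big(1+(1-2q)^{|z|}\big)^r-1\ge0.
\]
Choose $\xi>0$, depending on $c_1$, so small that $(0.6)^{c_1n}\sum_{j<\xi n}\binom nj\to0$.

If $|z|\ge\xi n$, then $\Gamma(z)\le\exp(ne^{-2\xi\log^2n})-1\le1/n$ for large $n$. These terms contribute at most $n^{-1}(\sum|w|)^2$.

If $1\le|z|\le1/q$, then $(1+e^{-2q|z|})/2\le e^{-q|z|/3}$. If $|z|>1/q$, then $(1+e^{-2q|z|})/2\le0.6$. Consequently,
\[
\sum_{0<|z|<\xi n}\PP(Az=0)\le\sum_{j\ge1}\big(ne^{-qr/3}\big)^j+(0.6)^r\sum_{j<\xi n}\binom nj=o(1).
\]
Including $z=0$, we get $\sum_{|z|<\xi n}\Gamma(z)\le2^{r+1}$. By the Cauchy--Schwarz inequality, each inner sum in the variance is at most $\sum w^2$ in absolute value. This proves the lemma.
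\end{proof}

\end{document}
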